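# Global Convergence at the Convex Rate for a Complex-Step Variant of Local Stochastic Factored Gradient Descent in Distributed Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Quantum State Tomography (QST), in which $M$ machines update a factor of a density matrix and average their factors only occasionally. The existing guarantees for this method are local, and need strong convexity and identically distributed data. We introduce Phased Local SFGD, a variant in which every column of the factor has its own complex step size and enters the density matrix normalized. From a random start, it minimizes an average of smooth convex functions over $d\times d$ density matrices. When all local gradients vanish at the optimum, its expected error obeys the standard bound for *convex* Local SGD, with $\log d$ in place of the squared initial distance. The theorem requires a small step size and enough columns relative to the gradient noise. It does not require strong convexity, restricted isometry, a rank bound, or identical data distributions. We apply it to QST of any $n$-qubit state from arbitrary bounded observables with bounded unbiased outcomes, adding scalar noise to each residual. For $M\le\varepsilon^{-1/2}$, mean squared prediction error $O(\varepsilon)$ takes $O(n/\varepsilon^2)$ measurements, $O(Mn/\varepsilon)$ synchronizations and $O((\sqrt n+\log(1/\varepsilon))/\varepsilon)$ columns. The proof treats the iterates as polynomials in the step size and applies Carleman's formula.

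## I. Introduction

Before a quantum processor can be trusted, one has to check which state it prepares. Quantum State Tomography (QST) does so by fitting a density matrix to measurements of many copies of the state. For $n$ qubits and $d=2^n$, the unknown lies in
$$\mathcal S=\{\rho\in\mathbb C^{d\times d}:\rho\succeq0,\ \operatorname{Tr}\rho=1\}.$$
When the measurement records are spread over $M$ classical machines, the fit takes the form
$$\min_{\rho\in\mathcal S}\ \Big\{f(\rho)=\frac1M\sum_{i=1}^Mf_i(\rho)\Big\},\tag{1}$$
where machine $i$ can sample gradients of a convex function $f_i$.

Problem (1) is convex, but a single iterate has $4^n$ entries. Factored methods store only a $d\times k$ matrix $U$ with $\rho=UU^\dagger$, and give up convexity in return [2]–[4]. Kim, Toghani, Uribe and Kyrillidis [1] brought this idea to the distributed setting with Local Stochastic Factored Gradient Descent (Local SFGD). Their analysis needs a start near the solution, restricted strong convexity, and a common data distribution. Its rate depends on the smallest nonzero eigenvalue of the solution, and heterogeneous data are left open.

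We ask whether a factored method can keep the global guarantees of a convex one. It can, if its step sizes are allowed to be complex. We make four contributions.

- We propose Phased Local SFGD. Column $j$ of the factor uses a fixed step size $\eta e^{\mathrm i\theta_j}$, and the state is a weighted mixture of the normalized columns. A step is still one product of a stochastic gradient with the factor.
- For linear losses fixed in advance, one column with a random phase has the $O(\sqrt{T\log d})$ regret of matrix multiplicative weights, in expectation (Theorem 2). The same step with phase zero can have linear regret.
- Our main result is a global rate for (1) with smooth convex, heterogeneous $f_i$ (Theorem 3). It assumes a small step size, and enough columns that the gradient noise masks any single one.
- For QST, scalar noise on the residuals ensures this masking. We obtain linear speedup over an explicit range of $M$, for every state and all bounded observables (Theorem 7).

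These results concern the modified algorithm. The rate is sublinear, and the number of columns grows with the accuracy. For recovery in Frobenius norm from uniform Pauli observables we need about $\sqrt d$ columns, whereas local analyses of a rank-$r$ state need only $r$.

Section II sets up the tomography model, and Section III presents the algorithm. Section IV contains the convergence theory, which Section V applies to QST.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $\langle X,Y\rangle=\operatorname{Tr}(XY)$ for Hermitian $X,Y$. Logarithms are natural. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

Compressed sensing recovers a rank-$r$ state from $rd\operatorname{polylog}d$ random Pauli expectation values, which satisfy the restricted isometry property (RIP) [5], [6]. Laboratory states need not have low rank, however, and RIP can fail for the observables that are practical to measure [7]. We assume neither.

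Machine $i$ draws independent pairs $(A,y)$ from its own distribution $\mathcal D_i$, where $A$ is Hermitian and
$$\|A\|\le1,\qquad|y|\le1,\qquad\mathbb E[y\mid A]=\operatorname{Tr}(A\rho^\star).\tag{2}$$
This covers single-shot outcomes, as well as sampling from a stored list of exact expectation values. The local objective is
$$f_i(X)=\tfrac12\,\mathbb E_{\mathcal D_i}\big(\operatorname{Tr}(AX)-y\big)^2.\tag{3}$$
Then $2(f(\rho)-f(\rho^\star))$ is the mean squared error in predicting the expectation value of an observable drawn from a random machine. Prediction error is the usual criterion when the measurements do not determine the state [8].

We describe the data by numbers $L\in(0,1]$ and $\nu\in[\sqrt L,2]$ such that, for all $i$, all unit vectors $x$ and all $\rho\in\mathcal S$,
$$\mathbb E_{\mathcal D_i}(x^\dagger Ax)^2\le L,\qquad\mathbb E_{\mathcal D_i}\big(\operatorname{Tr}(A\rho)-y\big)^2\le\nu^2.\tag{4}$$
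The values $L=1$ and $\nu=2$ are always admissible.

## III. Algorithms

**⋄ Factored Gradient Descent (FGD) and SFGD.** These methods iterate
$$U\leftarrow U-\eta\,GU,\tag{5}$$
where $G$ is $\nabla f(UU^\dagger)$ or an unbiased estimate of it. Local linear convergence holds under restricted strong convexity [3], [4], and convergence from a small random start holds under RIP [9]. Without such assumptions, the usual route shows that second-order stationary points are nearly optimal [10], [11], and then invokes a saddle-escape analysis [12]. This route gives polynomial bounds, but as far as we know not the convex stochastic rate.

**⋄ Local SFGD.** In [1], each machine takes $h$ steps of (5), and then the factors are averaged. For convex problems, the analysis of this scheme rests on the convexity of the squared distance to a solution [13], [14]; see [15] for recent refinements. There is no such global potential for factors, since the solutions $U^\star$ and $-U^\star$ average to zero.

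**⋄ Matrix multiplicative weights (MMW).** The convex method $\rho\propto\exp(-\eta\sum_tG_t)$ has error of order $\sqrt{\log d/T}$ [16], and is a standard tool for learning quantum states [17]. Compressed versions avoid the eigendecomposition [18], [19]. They still keep the accumulated gradient and apply a function of it at every step. For the incremental update (5) with one column, known as Oja's method, earlier regret bounds restrict the inputs [18], [20].

**⋄ Our approach: Phased Local SFGD.** Split $[-\pi/2,\pi/2]$ into $k$ intervals of equal length, and draw $\theta_j$ uniformly from the $j$-th one. Set
$$z_j=e^{\mathrm i\theta_j},\qquad Z=\operatorname{diag}(z_1,\dots,z_k),\qquad S=\sum_{j=1}^k\cos^2\theta_j,\qquad w_j=\frac{\cos^2\theta_j}{S}.$$
A factor $U=[u_1,\dots,u_k]$ represents the state
$$\rho(U)=\sum_{j=1}^kw_j\frac{u_ju_j^\dagger}{\|u_j\|^2}\in\mathcal S.\tag{6}$$
For a zero column, the fraction is read as $I/d$. We will see that this has probability zero.

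> **Algorithm 1: Phased Local SFGD**
>
> 1. Choose $\eta>0$, the number of rounds $R$ and the number of local steps $h$. Put $T=Rh$.
> 2. Draw, independently, the phases $\theta_j$ and uniform unit vectors $\omega_j\in\mathbb C^d$. Send $Z$ and $U_0=[\omega_1,\dots,\omega_k]$ to all machines.
> 3. For $p=0,\dots,R-1$:
>    - Each machine $i$ sets $U^i=U_p$. It then repeats $h$ times: draw a stochastic gradient $G$ of $f_i$ at $\rho(U^i)$, and set $U^i\leftarrow U^i-\eta\,GU^iZ$.
>    - The server sets $U_{p+1}=\frac1M\sum_iU^i$.
> 4. Return $\hat\rho=\rho(U_p)$, in factored form, for a uniformly random $p\in\{0,\dots,R-1\}$.

The real part of $z_j$ gives a descent step. The imaginary part gives, to first order, a unitary rotation generated by the gradient. The server may rescale the columns after averaging without changing any state. When $G$ is a multiple of a Pauli matrix, a step costs $O(dk)$ operations, as in (5).

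## IV. The Convergence of Phased Local SFGD

We analyze the general problem (1). Fix a minimizer $\rho^\star$, and put $\zeta=\max_i\|\nabla f_i(\rho^\star)\|$. A query of machine $i$ at $\rho$ returns a Hermitian matrix with law $Q_i(\rho)$, using fresh independent randomness.

**Assumption 1.** Each $f_i$ is convex and differentiable on the Hermitian matrices, and
$$\|\nabla f_i(X)-\nabla f_i(Y)\|\le L\|X-Y\|_1.\tag{I}$$

**Assumption 2.** For all $i$, all $\rho,\rho'\in\mathcal S$ and $G\sim Q_i(\rho)$,
$$\mathbb EG=\nabla f_i(\rho),\tag{II-a}$$
$$\mathbb EG^2\preceq\sigma^2I,\tag{II-b}$$
$$\chi^2\big(Q_i(\rho)\,\|\,Q_i(\rho')\big)\le\frac1{MT}\quad\text{whenever }\|\rho-\rho'\|_1\le\frac8k.\tag{II-c}$$
Here $\chi^2(P\|Q)=\int(dP/dQ)^2\,dQ-1$, and it is infinite unless $P\ll Q$.

Condition (I) is implied by $L$-smoothness in Frobenius norm. Condition (II-c) sets the number of columns, and it can be enforced by adding noise. Suppose, for instance, that the sampled gradients satisfy (II-a), (II-b) and $\|G(\rho;\xi)-G(\rho';\xi)\|_F\le L_F\|\rho-\rho'\|_1$ for every seed $\xi$. Add $\sigma d^{-1/2}$ times a standard Gaussian Hermitian matrix. This doubles $\sigma^2$ and bounds the divergence by $\exp(64dL_F^2/(\sigma k)^2)-1$. Hence (II-c) holds for $k\ge12L_F\sqrt{dMT}/\sigma$. Section V avoids this factor $\sqrt d$ for the losses (3) by adding scalar noise instead.

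The following classical identity takes the place of a distance to the optimum.

**Lemma 1** (Carleman's formula [21, Ch. V]). *Let $g$ be a complex polynomial with $g(0)=1$. Then*
$$\operatorname{Re}g'(0)\le\frac2\pi\int_{-\pi/2}^{\pi/2}\log|g(e^{\mathrm i\theta})|\cos\theta\,d\theta+\frac1\pi\int_0^1\Big(\frac1{y^2}-1\Big)\log|g(\mathrm iy)g(-\mathrm iy)|\,dy.\tag{7}$$
*The right side minus the left side equals $2\sum_\alpha(|\alpha|^{-2}-1)\operatorname{Re}\alpha$, summed with multiplicity over the zeros with $|\alpha|<1$ and $\operatorname{Re}\alpha>0$.*

**Remark 1.** Interpolation in a complex exponent underlies the multivariate Golden–Thompson inequalities of Sutter, Berta and Tomamichel [22]. Garg, Lee, Song and Srivastava [23] gave a version on the half-disc used here. In those works the complex exponents are a proof device, whereas Algorithm 1 runs them.

We first show the mechanism for linear losses, where the gradients do not depend on the iterate.

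**Theorem 2** (One column, linear losses). *Let $G_1,\dots,G_T$ be fixed Hermitian matrices with $\|G_t\|\le1$, and let $0<\eta<1$. Draw $\theta\in[-\pi/2,\pi/2]$ with density $\frac2\pi\cos^2\theta$, and an independent uniform unit vector $u_1$. Set $u_{t+1}=u_t-\eta e^{\mathrm i\theta}G_tu_t$. Then*
$$\mathbb E\sum_{t=1}^T\frac{u_t^\dagger G_tu_t}{\|u_t\|^2}-\lambda_{\min}\Big(\sum_{t=1}^TG_t\Big)\le\frac{1+\log d}\eta+\eta T.$$

*Proof.* Let $\lambda$ be the smallest eigenvalue, with unit eigenvector $v$. Put
$$\Pi(z)=(I-\eta zG_T)\cdots(I-\eta zG_1),\qquad g(z)=v^\dagger\Pi(z)v.$$
Then $g(0)=1$, $g'(0)=-\eta\lambda$ and $|g(\mathrm iy)|^2\le(1+\eta^2y^2)^T$. The last term of (7) is therefore at most $\frac2{3\pi}\eta^2T$.

For a fixed unit vector $e$ and a uniform unit vector $\omega$,
$$\mathbb P(|e^\dagger\omega|\le s)=1-(1-s^2)^{d-1}\le ds^2\qquad(0\le s\le1).\tag{8}$$
Thus $\mathbb E\log(1/|e^\dagger\omega|)\le\frac12(1+\log d)$. Given $\theta$, take $e$ parallel to $\Pi(e^{\mathrm i\theta})^\dagger v$, so that $\|u_{T+1}\|\ge|g(e^{\mathrm i\theta})|\,|e^\dagger u_1|$.

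Let $q_t$ be the loss at step $t$. Since $\|u_{t+1}\|^2\le(1-2\eta q_t\cos\theta+\eta^2)\|u_t\|^2$,
$$\log|g(e^{\mathrm i\theta})|\le-\eta\cos\theta\;\mathbb E\Big[\sum_tq_t\,\Big|\,\theta\Big]+\frac{\eta^2T+1+\log d}2.$$
Substituting into (7) gives
$$-\eta\lambda\le-\eta\,\mathbb E\sum_tq_t+\frac2\pi(1+\log d)+\frac8{3\pi}\eta^2T.\qquad\blacksquare$$

**Remark 2.** Against an oblivious sequence, this is the MMW regret with one matrix–vector product per step and $O(d)$ memory; compare the question in [24].

The phase is essential. Let $H_1,H_2$ be one half of the Pauli matrices $\sigma_x,\sigma_z$, and define $H_3$ by $e^{2H_3}=e^{-H_2}e^{-2H_1}e^{-H_2}$. All three are traceless with norm at most one, and $e^{-H_3}e^{-H_2}e^{-H_1}$ is unitary. Their sum is nonzero, because $\operatorname{Tr}e^{2H_3}=2\cosh^21\ne2\cosh\sqrt2$. Present them cyclically, each for $\lceil1/\eta\rceil$ steps. With $\theta=0$, a cycle changes $\log\|u_t\|$ by $O(\eta)$, so $|\sum_tq_t|=O(\eta T+1/\eta)$. The regret is then $\Omega(T)$ whenever $\eta\to0$ and $\eta T\to\infty$.

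We now state the main result.

**Theorem 3** (Global convergence). *There are absolute constants $c_0,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $k\ge\max\{8,\log T\}$, and suppose that*
$$\eta h(L+\zeta)\le c_0,\qquad\eta^2h\sigma^2\le c_0.\tag{9}$$
*Then the output of Algorithm 1 satisfies*
$$\mathbb Ef(\hat\rho)-f(\rho^\star)\le C\left[\frac{\log d}{\eta T}+\frac{\eta\sigma^2}M+\eta^2hL\sigma^2+\eta h\zeta^2+\frac{(L+\zeta)\log(Tk)}k\right].\tag{10}$$

**Remark 3.** The first three terms have the form of the bound for convex Local SGD with identical data [14], with $\log d$ in place of the squared initial distance. Balancing the first two gives $\sigma\sqrt{\log d/(MT)}$, the rate of MMW on all $MT$ samples.

The fourth term vanishes in the model (2), however different the distributions $\mathcal D_i$ are. For $M=h=1$ it is dominated by the second term, since $\zeta\le\sigma$. If $f$ is $\mu$-strongly convex on $\mathcal S$ in Frobenius norm, then $\mathbb E\|\hat\rho-\rho^\star\|_F^2$ is at most $2/\mu$ times the right side of (10).

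*Proof of Theorem 3.* Let $G^i_{p,t}$ be the gradient drawn by machine $i$ at step $t$ of round $p$. Define the random matrix polynomials
$$\Phi_p(z)=\frac1M\sum_{i=1}^M(I-\eta zG^i_{p,h-1})\cdots(I-\eta zG^i_{p,0}),\qquad\Pi(z)=\Phi_{R-1}(z)\cdots\Phi_0(z).$$
Round $p$ multiplies column $j$ by $\Phi_p(z_j)$, so the final column is $\Pi(z_j)\omega_j$. Fix a unit vector $v$, and put
$$g(z)=v^\dagger\Pi(z)v,\qquad\delta=\min\big(\{1\}\cup\{|z_j-\alpha|:j\le k,\ g(\alpha)=0\}\big).$$
The polynomial $g$ has degree at most $T$, and $g(0)=1$.

There is one phase in each interval. Hence, for any function $\varphi$ with total variation $\mathrm{TV}(\varphi)$,
$$\Big|\frac\pi k\sum_j\varphi(\theta_j)-\int_{-\pi/2}^{\pi/2}\varphi(\theta)\,d\theta\Big|\le\frac\pi k\,\mathrm{TV}(\varphi).\tag{11}$$
Taking $\varphi=\cos^2$ gives $|S-k/2|\le2$, and so $w_j\le4/k$.

Compared with Theorem 2, the gradients now depend on the columns, only $k$ phases are available, and the machines drift apart. We treat each difficulty in an auxiliary lemma. The first borrows an idea from adaptive data analysis and robust streaming [25], [26]: noise hides each copy's internal randomness from the process that reacts to it.

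**Lemma 4** (Deleting a column). *Almost surely, no column of any iterate vanishes. Moreover,*
$$\mathbb E\log^2(1/\delta)\lesssim\log^2(Tk),$$
*and there are random variables $Y_j\ge0$ with $\mathbb EY_j\lesssim\log d$ such that*
$$\log|g(z_j)|\le\log\|\Pi(z_j)\omega_j\|+Y_j.$$

*Proof.* Let $\rho_{-j}(U)$ be the state (6) with column $j$ deleted and the remaining weights renormalized. It depends on neither $\theta_j$ nor $u_j$, and
$$\|\rho(U)-\rho_{-j}(U)\|_1\le2w_j\le8/k.$$

Let $\mathbb P$ be the joint law of the initial data and all gradients. Let $\mathbb P_j$ be their law when every query is made at $\rho_{-j}(U^i)$ instead. Under $\mathbb P_j$, the gradients are independent of $(\theta_j,\omega_j)$.

The likelihood ratio $d\mathbb P/d\mathbb P_j$ is a product of $MT$ conditional ratios. By (II-c), each has conditional second moment at most $1+1/(MT)$ under $\mathbb P_j$. The product thus has second moment at most $3$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
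$$\mathbb P(\mathcal E)\le\sqrt{3\,\mathbb P_j(\mathcal E)}.\tag{12}$$

Column $j$ of any iterate equals $F(z_j)\omega_j$, where $F$ is a matrix polynomial determined by the gradients and $F(0)=I$. The determinant of $F$ has finitely many zeros. So $F(z_j)$ is invertible almost surely under $\mathbb P_j$, and hence under $\mathbb P$.

A disc of radius $s<1$ meets the unit circle in an arc of length at most $\pi s$. Under $\mathbb P_j$, the point $z_j$ therefore lies within $s$ of a zero of $g$ with probability at most $Tks$. By (12), $\mathbb P(\delta\le s)\le k\sqrt{3Tks}$. Integrating this tail proves the bound on $\delta$.

Finally, let $e_j$ be the unit vector parallel to $\Pi(z_j)^\dagger v$, and put $Y_j=\log(1/|e_j^\dagger\omega_j|)$. As before, $\|\Pi(z_j)\omega_j\|\ge|g(z_j)|e^{-Y_j}$. Under $\mathbb P_j$, the vector $e_j$ is independent of $\omega_j$. Then (8) and (12) give $\mathbb P(Y_j\ge t)\le\sqrt{3d}\,e^{-t}$, so $\mathbb EY_j\lesssim\log d$. $\square$

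**Lemma 5** (Finitely many phases). *With $a=\log\max_{|z|\le4}|g(z)|\ge0$,*
$$\frac2\pi\int_{-\pi/2}^{\pi/2}\log|g(e^{\mathrm i\theta})|\cos\theta\,d\theta\le\frac2k\sum_j\cos\theta_j\log|g(z_j)|+\frac{Ca\,(1+\log(1/\delta))}k.$$

*Proof.* Let $\alpha_1,\dots,\alpha_m$ be the zeros of $g$ in $|z|\le2$, with multiplicity. Jensen's formula gives $2^m\le e^a$. Write $g(z)=q(z)\prod_l(z-\alpha_l)$.

By the maximum principle, $|q|\le e^a2^{-m}$ on $|z|\le4$. Also $|q(0)|\ge2^{-m}$. It follows that $|\log|q(0)||\le a$, and that $a-\log|q/q(0)|$ is a nonnegative harmonic function on $|z|<2$ with value $a$ at the origin. By Harnack's inequality and the interior gradient estimate, $\log|q|$ and its gradient are $O(a)$ on the unit circle.

Define
$$\psi(\theta)=\log|q(e^{\mathrm i\theta})|+\sum_{l=1}^m\log\max\{|e^{\mathrm i\theta}-\alpha_l|,\delta\}.$$
Then $\psi(\theta)\ge\log|g(e^{\mathrm i\theta})|$, with equality at every $\theta_j$. Each term of the sum takes values in $[\log\delta,\log3]$ and has at most three monotone pieces. Hence $\mathrm{TV}(\psi\cos)\lesssim a(1+\log(1/\delta))$, and (11) gives the claim. $\square$

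Write $\rho_p=\rho(U_p)$, and let $\mathbb E_p$ denote expectation given the initial data and all rounds before $p$. Define
$$H_p=\frac\eta M\sum_{i,t}\mathbb E_pG^i_{p,t},\qquad V_p=\frac{\eta^2h\sigma^2}M+\eta^3h^2L\sigma^2+\frac{\eta^2h^2}M\sum_i\|\nabla f_i(\rho_p)\|^2.$$
We take $c_0\le1/70$. None of the constants below depends on $c_0$.

**Lemma 6** (One round). *Let a unit vector $x$ and a complex number $z$ with $|z|\le5$ be determined before round $p$. Then*
$$\mathbb E_p\|\Phi_p(z)x\|^2\le1-2(\operatorname{Re}z)\,x^\dagger H_px+C|z|^2V_p.\tag{13}$$
*In addition,*
$$\langle H_p,\rho_p-\rho^\star\rangle\ge\eta h\big(f(\rho_p)-f(\rho^\star)\big)-CV_p.\tag{14}$$

*Proof.* All expectations and $L^2$ norms are conditional. Fix a machine $i$. Let $\varrho_0=\rho_p,\dots,\varrho_h$ be its local states, and put
$$D_t=\nabla f_i(\varrho_t),\qquad x_0=x,\qquad x_{t+1}=x_t-\eta zG^i_{p,t}x_t,$$
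$$s=\|D_0\|,\qquad b=\eta hs+\eta\sigma\sqrt h,\qquad W=\eta^2h^2s^2+\eta^3h^2L\sigma^2.$$
The set $\mathcal S$ has trace-norm diameter $2$. Thus $\|D_t\|\le\zeta+2L$, and also $\|D_t\|\le s+2L\le4(L+\zeta)$. From (9),
$$b\lesssim1,\qquad\eta hLb^2+\eta^2h^2(s+Lb)^2\lesssim W.\tag{15}$$

*Drift.* By (II-a) and (II-b),
$$\mathbb E\|x_{t+1}\|^2\le\big(1+10\eta(\zeta+2L)+25\eta^2\sigma^2\big)\mathbb E\|x_t\|^2.$$
Hence $\mathbb E\|x_t\|^2\le e^{45c_0}\le2$ for $t\le h$. Let
$$r=\max_{t\le h}\|x_t-x\|_{L^2},\qquad\Delta=\max_{t\le h}\big(\mathbb E\|\varrho_t-\varrho_0\|_1^2\big)^{1/2}.$$
Writing $D_tx_t=D_0x+(D_t-D_0)x+D_t(x_t-x)$ gives
$$\|D_tx_t\|_{L^2}\le s+L\Delta+(s+2L)r.\tag{16}$$
The vectors $(G^i_{p,t}-D_t)x_t$ are martingale differences with second moments at most $2\sigma^2$. Therefore
$$r\le\eta|z|\Big[h\big(s+L\Delta+(s+2L)r\big)+\sigma\sqrt{2h}\Big].$$
The coefficient of $r$ on the right is at most $20c_0<1/2$, so $r\le3|z|(b+\eta hL\Delta)$.

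This bound applies in particular to $z=z_j$, with $x$ the normalized $j$-th column of $U_p$. The projectors onto $x$ and $x_t$ differ by at most $2\|x_t-x\|$ in trace norm. By (6) and Minkowski's inequality, $\Delta\le6(b+\eta hL\Delta)$. Solving for $\Delta$ and returning to (16), we obtain, for every admissible $x$ and $z$,
$$\Delta\lesssim b,\qquad r\lesssim|z|b,\qquad\|\mathbb E(x_t-x)\|\lesssim|z|\eta h(s+Lb).\tag{17}$$

*Mean.* We have
$$\mathbb E(x_h-x)=-\eta z\sum_{t<h}(\mathbb ED_t)x-\eta z\sum_{t<h}\Big[D_0\,\mathbb E(x_t-x)+\mathbb E\big[(D_t-D_0)(x_t-x)\big]\Big].$$
By Cauchy–Schwarz, (17) and (15), the second term has norm at most
$$C|z|^2\eta h\big[\eta hs(s+Lb)+Lb^2\big]\lesssim|z|^2W.$$
The same two displays give $\|\mathbb E(x_h-x)\|^2\lesssim|z|^2W$ and $r^2\lesssim|z|^2(W+\eta^2h\sigma^2)$.

*Averaging.* The vector $\xi=\Phi_p(z)x-x$ is the average of the $M$ conditionally independent vectors $x_h-x$. The average of $W$ over the machines is at most $V_p$. Hence
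$$\|\mathbb E\xi+zH_px\|\lesssim|z|^2V_p,\qquad\mathbb E\|\xi\|^2=\|\mathbb E\xi\|^2+\mathbb E\|\xi-\mathbb E\xi\|^2\lesssim|z|^2V_p.$$
Expanding $\|x+\xi\|^2$ proves (13).

Finally, convexity and smoothness at $\varrho_t$ give
$$\langle D_t,\rho_p-\rho^\star\rangle\ge f_i(\rho_p)-f_i(\rho^\star)-\tfrac L2\|\varrho_t-\rho_p\|_1^2.$$
Multiply by $\eta/M$, sum over $t$ and $i$, and use $\eta hL\Delta^2\lesssim W$. This proves (14). $\square$

We return to the theorem. Put
$$\mathcal V=\sum_p\mathbb EV_p,\qquad B=\eta T(L+\zeta)+\frac{\eta^2T\sigma^2}M.$$
Note that $\|H_p\|\le\eta h(\zeta+2L)$. By (9), both $\|H_p\|$ and $V_p$ are at most $CB/R$. Since $\log t\le t-1$, inequality (13) implies
$$\mathbb E_p\log\|\Phi_p(z)x\|\le-(\operatorname{Re}z)\,x^\dagger H_px+C|z|^2V_p.\tag{18}$$
We use these bounds at three kinds of points.

*On the imaginary axis*, the linear term in (18) vanishes. Summing over the rounds gives
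$$\mathbb E\log|g(\pm\mathrm iy)|\le\mathbb E\log\|\Pi(\pm\mathrm iy)v\|\le Cy^2\mathcal V.$$
The last term of (7) thus has expectation at most $C\mathcal V$. We may exchange expectation and integral because the integrand is bounded above by the integrable variable $\eta^2\sum_{p,t,i}\|G^i_{p,t}\|^2$.

*At the sampled phases*, apply (18) to each normalized column. The weights in (6) were chosen so that the linear terms add up to a multiple of $\langle H_p,\rho_p\rangle$:
$$\begin{aligned}\frac2k\sum_j\mathbb E\big[\cos\theta_j\log\|\Pi(z_j)\omega_j\|\big]&\le-\sum_p\mathbb E\Big[\frac{2S}k\langle H_p,\rho_p\rangle\Big]+C\mathcal V\\&\le-\sum_p\mathbb E\langle H_p,\rho_p\rangle+C\mathcal V+\frac{CB}k.\end{aligned}$$
The last step uses $|2S/k-1|\le4/k$.

*On the circle $|z|=5$*, iterating (13) gives $\mathbb E|g(z)|^2\le e^{CB}$. Cauchy's formula bounds $e^a$ by five times the mean of $|g|$ on this circle. So $\mathbb Ee^a\le5e^{CB}$, and hence $\mathbb Ea^2\lesssim(1+B)^2$. By Lemma 4 and Cauchy–Schwarz, the error term in Lemma 5 has expectation $O((1+B)\log(Tk)/k)$.

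At the origin, $\mathbb Eg'(0)=-\sum_p\mathbb E\,v^\dagger H_pv$. Take expectations in (7), and apply Lemmas 5 and 4 together with the three estimates above. The result is
$$\sum_p\mathbb E\langle H_p,\rho_p-vv^\dagger\rangle\lesssim\log d+\mathcal V+\frac{(1+B)\log(Tk)}k.$$
Averaging over the spectral decomposition of $\rho^\star$ replaces $vv^\dagger$ by $\rho^\star$. We have $\log(Tk)/k\le2$ and $\eta^2T\sigma^2/M\le\mathcal V$. So, with $\mathcal G=\sum_p(\mathbb Ef(\rho_p)-f(\rho^\star))$, inequality (14) yields
$$\eta h\,\mathcal G\lesssim\log d+\mathcal V+\frac{\eta T(L+\zeta)\log(Tk)}k.\tag{19}$$

It remains to bound $\mathcal V$. Assumption 1 gives the standard inequality
$$\|\nabla f_i(\rho)-\nabla f_i(\rho^\star)\|^2\le2L\big[f_i(\rho)-f_i(\rho^\star)-\langle\nabla f_i(\rho^\star),\rho-\rho^\star\rangle\big].$$
Average it over $i$, and use $\langle\nabla f(\rho^\star),\rho-\rho^\star\rangle\ge0$ for $\rho\in\mathcal S$. This shows that
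$$\mathcal V\le\eta T\Big(\frac{\eta\sigma^2}M+\eta^2hL\sigma^2+2\eta h\zeta^2\Big)+4c_0\,\eta h\,\mathcal G.$$
For $c_0$ small enough, the last term is absorbed into the left side of (19). Since $\mathbb Ef(\hat\rho)-f(\rho^\star)=\mathcal G/R$, dividing by $\eta T$ proves (10). $\blacksquare$

## V. Results for Quantum State Tomography

Consider the model (2)–(4). At a query $\rho$, machine $i$ draws $(A,y)\sim\mathcal D_i$ and an independent standard real Gaussian $\xi$. It uses the gradient
$$G=\big(\operatorname{Tr}(A\rho)-y+\nu\xi\big)A.\tag{20}$$

**Theorem 7** (Distributed QST of an arbitrary state). *Assume (2) and (4), with $d=2^n$. Let $0<\varepsilon\le L$ and $M\le\nu/\sqrt{\varepsilon L}$. Run Algorithm 1 with the gradients (20) and*
$$\eta=\frac{c_0\varepsilon M}{\nu^2},\qquad h=\Big\lfloor\frac{\nu^2}{\varepsilon LM^2}\Big\rfloor,\qquad R=\Big\lceil\frac{MLn}\varepsilon\Big\rceil,\qquad k\ge k_0:=\frac{17\big(\sqrt{Ln}+L\log(2n/\varepsilon)\big)}\varepsilon.$$
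*Then $\mathbb Ef(\hat\rho)-f(\rho^\star)\le C\varepsilon$. The algorithm uses at most $2MLn/\varepsilon$ rounds and at most $2\nu^2n/\varepsilon^2$ samples in total.*

*Proof.* The restriction on $M$ gives $h\ge1$. Since $MLn/\varepsilon\ge1$, the stated bounds on $R$ and on $MT=MhR$ follow.

For Hermitian $X$, the spectral decomposition, Minkowski's inequality and (4) give
$$\mathbb E(\operatorname{Tr}AX)^2\le L\|X\|_1^2.$$
Cauchy–Schwarz then yields $|\mathbb E[\operatorname{Tr}(AX)\,x^\dagger Ax]|\le L\|X\|_1$ for unit $x$, which is (I). By (2), $\zeta=0$. Conditions (II-a) and (II-b) hold with $\sigma^2=2\nu^2$.

For (II-c), put $t=\operatorname{Tr}A(\rho-\rho')$. Since $k\ge17/\sqrt L\ge17/\nu$, we have $|t|\le8/k\le\nu$. Given $(A,y)$, the two residuals are Gaussians of variance $\nu^2$ whose means differ by $t$. By data processing,
$$\chi^2\big(Q_i(\rho)\|Q_i(\rho')\big)\le\mathbb Ee^{t^2/\nu^2}-1\le\frac{2\,\mathbb Et^2}{\nu^2}\le\frac{128L}{\nu^2k^2}\le\frac{\varepsilon^2}{2\nu^2n}\le\frac1{MT}.$$

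Next, $\eta hL\le c_0/M$ and $\eta^2h\sigma^2\le2c_0^2\varepsilon/L$, so (9) holds. We have $k_0\ge17$, and $T\le8n/\varepsilon^2$ gives $k_0\ge\log T$. Theorem 3 therefore applies.

Since $\eta T\ge c_0n/(2\varepsilon)$, the first three terms of (10) are $O(\varepsilon)$. The fourth is zero. The last decreases in $k$, and it is $O(\varepsilon)$ at $k_0$ because $\log(Tk_0)\lesssim\log(2n/\varepsilon)$. $\blacksquare$

**Arbitrary observables.** Take $L=1$ and $\nu=2$, and let $M\le\varepsilon^{-1/2}$. Prediction error $O(\varepsilon)$ then takes $O(n/(M\varepsilon^2))$ steps per machine, $O(Mn/\varepsilon)$ rounds and $O((\sqrt n+\log(1/\varepsilon))/\varepsilon)$ columns. At inverse polynomial accuracy, the factor has polynomially many columns even if $\rho^\star$ has rank $2^n$. The machines may hold disjoint families of observables.

**Uniform Pauli observables.** Here $L=1/d$ and $f(\rho)-f(\rho^\star)=\|\rho-\rho^\star\|_F^2/(2d)$. Take $\varepsilon=\tau/d$ with $0<\tau\le1$. Theorem 7 gives $\mathbb E\|\hat\rho-\rho^\star\|_F^2=O(\tau)$ with $O(Mn/\tau)$ rounds and $O((\sqrt{nd}+\log(1/\tau))/\tau)$ columns.

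- With single-shot outcomes, $\nu=2$. The method uses $O(nd^2/\tau^2)$ copies, for $M\le2d/\sqrt\tau$.
- With exact expectation values, $\nu^2=2/d$. It uses $O(nd/\tau^2)$ values, for $M\le\sqrt{2d/\tau}$.

## VI. Conclusion and Future Work

Complex step sizes, normalized columns and sufficiently noisy gradients let a factored method solve smooth convex problems over density matrices from a random start, at the convex stochastic rate. The guarantee holds with local steps, factor averaging and heterogeneous measurements.

Several questions remain open. Remark 2 shows that the phase is needed in Theorem 2, but we have not shown that it is needed in Theorem 3. We do not know whether the added noise can be dropped, or whether fewer than about $\sqrt d$ columns suffice for this algorithm with uniform Pauli data. Decentralized networks and the numerical behavior of the method are also left for later work.
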